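\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{assumption}{Assumption (A)}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\esslimsup}{ess\,limsup}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W_2}
\newcommand{\Law}{\mathcal L^1}
\newcommand{\dd}{\mathfrak d}
\newcommand{\ep}{\varepsilon}
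\newcommand{\bx}{\mathbf x}
\newcommand{\ba}{\mathbf a}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\brho}{\boldsymbol\rho}

\title{Viscosity Solutions of Stochastic Hamilton--Jacobi--Bellman Equations in the Wasserstein Space:\\ A Short Proof for Law-Independent Diffusion Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cheung, Qiu and Badescu characterize the value function of a mean field control problem with common noise and random coefficients as the unique viscosity solution of a stochastic Hamilton--Jacobi--Bellman equation. We give a short argument based on one pair of smooth barriers. Our hypotheses are weaker than theirs: the data are bounded and Lipschitz, the diffusion coefficients do not depend on the law, and the common noise coefficient $\sigma^0$ is deterministic and uncontrolled. We use their definition, with its test sets closed in probability. We prove comparison when these sets are built on a fixed common noise integrand, as they define them, and existence when the integrand is $\sigma^0$, as their existence proof requires. If $\sigma^0$ does not depend on the state, both apply and the characterization follows. If it does, existence can fail for a fixed integrand, and we obtain existence and uniqueness together for a modified definition. We use neither regularity theory for fully nonlinear equations nor a limit theorem for controlled particle systems.
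\end{abstract}

\section{Introduction}

In a mean field control problem, the dynamics and the cost depend on the law of the state. If the coefficients also depend on the past of a common noise $W^0$, the value function becomes a random field on the Wasserstein space. Cheung, Qiu and Badescu \cite{CQB} study the minimization of
\[
\E\Big[\int_0^T f_s(X_s,\rho_s,\alpha_s)\,ds+g(X_T,\rho_T)\Big]
\]
over controls $\alpha$ with values in a compact set $A$, where
\begin{equation}\label{state}
dX_s=b_s(X_s,\rho_s,\alpha_s)\,ds+\sigma_s(X_s,\alpha_s)\,dW_s+\sigma^0_s(X_s)\,dW^0_s
\end{equation}
and $\rho_s$ is the law of $X_s$ given $W^0$. Their main result, \cite[Theorem 3.4]{CQB}, states that the value function is the unique viscosity solution of the stochastic Hamilton--Jacobi--Bellman (SHJB) equation \eqref{shjb} below. Our version is Theorem \ref{main}. When $\sigma^0$ depends on $x$, the existence and uniqueness proofs of \cite{CQB} use different readings of the definition. We prove each half under the reading used for it there; Section \ref{sec:def} gives the details.

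SHJB equations go back to Peng \cite{Pe}. Their viscosity theory on $\R^d$ is due to Qiu \cite{Q18}, who recently extended it to random degenerate diffusions \cite{Q26}. For deterministic coefficients on the Wasserstein space, Wu and Zhang \cite{WZ} test on compact sets of semimartingale laws, and Cosso et al.\ \cite{CGKPR} build test functions by averaging $n$-particle values. Bayraktar, Ekren, He and Zhang \cite{BEHZ} treat smooth state-dependent common noise in dimension one. For random coefficients on the Wasserstein space, we know of no proof other than that of \cite{CQB}. It needs a separate proof of law invariance, classical solvability of fully nonlinear parabolic equations, and the limit theory of Djete, Possama\"i and Tan \cite{DPT}.

We replace these three ingredients by one statement, Proposition \ref{key}: there are a smooth approximate subsolution and a smooth approximate supersolution with nearly equal values. It\^o's formula places the value function between them, which gives law invariance. Optimal stopping, used as in \cite{Q18,CQB}, places every viscosity solution between them, which gives uniqueness.

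Both barriers come from Lemma \ref{lower}. It smooths an $n$-particle value by Krylov's method of shaking the coefficients \cite{Kr00}, also used in \cite{Q26}, and then averages against $\mu^{\otimes n}$ as in \cite{CGKPR,CQB}. Since $\int\min\le\min\int$, this yields only a subsolution. (The two-sided bound in Step 3 of the proof of \cite[Theorem 3.4]{CQB} interchanges these operations. A related difficulty led Cheung, Tai and Qiu \cite{CTQ} to strengthen their definition.) To get the supersolution, we fix a Lipschitz feedback and apply the same lemma with the signs of the costs reversed.

The feedback is built in Lemma \ref{feedback}. We attach mass $1/n$ to each controlled particle, reassign the mass on a time grid, and finally freeze the particles' own noises. This scheme is due to Munoz \cite{Mu}, who used it with unregularized optimal transport for drift control with nondegenerate additive noise. We reassign the mass by entropic transport (see \cite{Le}) instead. The feedback is then smooth, with bounds independent of $n$ and of the grid, and the volatility may be controlled and degenerate. Entropy appears as a penalization in the comparison proof of Daudin and Seeger \cite{DS}, and approximation by Lipschitz feedbacks under nondegeneracy appears in Djete \cite{Dj}.

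Section 2 sets up the control problem. Section 3 defines viscosity solutions and proves existence and then uniqueness. The Appendix treats the test sets and constructs the barriers.

\section{The Control Problem and Dynamic Programming}

\subsection{Probability Space and Notation}

Let $\Omega=\Omega^0\times\Omega^1$ carry a product probability. The first factor carries a Brownian motion $W^0$ with augmented filtration $(\cF^0_t)$. Stopping times refer to this filtration and are bounded by $T$. The second factor carries a Brownian motion $W$ and an independent atomless $\sigma$-algebra $\mathcal G$. We write $\E_\tau=\E[\,\cdot\,|\cF^0_\tau]$, $\E^1$ for integration over $\Omega^1$, and $\Law(\xi)$ for the law of $\xi(\omega^0,\cdot)$. Matrices carry the Frobenius norm.

Let $(\cP_2,\cW)$ be the Wasserstein space over $\R^d$, and put
\[
M(\mu)=\int(1+|x|^2)^2\,\mu(dx),\qquad \mu_{\bx}=\frac1n\sum_{i=1}^n\delta_{x_i},\qquad \hat g(\mu)=\int g(x,\mu)\,\mu(dx).
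\]
The sets $\{M\le R\}$ are compact in $\cP_2$. There are numbers $\varpi_n\to0$ such that
\begin{equation}\label{sample}
\int \cW^2(\mu_{\bx},\mu)\,\mu^{\otimes n}(d\bx)\le\varpi_n^2\,M(\mu).
\end{equation}
Indeed, the left side is at most $4M(\mu)^{1/2}$. Its square root is $2$-Lipschitz in $\mu$ and tends to $0$ by the law of large numbers, hence uniformly on $\{M\le R\}$.

\subsection{Assumptions}

\begin{assumption}
The coefficients $b_t(x,\mu,a)$, $f_t(x,\mu,a)$ and $\sigma_t(x,a)$ are $(\cF^0_t)$-predictable, $g(x,\mu)$ is $\cF^0_T$-measurable, and $\sigma^0_t(x)$ is deterministic and measurable. All are bounded by $K$, $K$-Lipschitz in $(x,\mu)\in\R^d\times\cP_2$, and continuous in $a$.
\end{assumption}

We assume (A) throughout. It follows from ($\mathcal A$1) of \cite{CQB} together with either ($\mathcal B$1) or ($\mathcal B$2). We need neither their ($\mathcal A$3) nor any nondegeneracy.

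\subsection{The Value Function}

Fix $t_0$ and let $\mathcal G^{t_0}_s=\cF^0_s\vee\mathcal G\vee\sigma(W_r-W_{t_0}:t_0\le r\le s)$. Controls are predictable for this filtration. For a stopping time $\tau\ge t_0$ and $\xi\in L^2(\mathcal G^{t_0}_\tau)$, let $X$ solve \eqref{state} with $X_\tau=\xi$ and $\rho_s=\Law(X_s)$. Set
\[
V(\tau,\xi)=\essinf_\alpha\,\E_\tau\Big[\int_\tau^Tf_s(X_s,\rho_s,\alpha_s)\,ds+\hat g(\rho_T)\Big].
\]
The value function $v(t_0,\mu)$ of \cite{CQB} is $V(t_0,\xi)$ for a $\mathcal G$-measurable $\xi$ with law $\mu$. Lemma \ref{law} will show that it is well defined.

\begin{lemma}\label{dpp}
Let $t_0\le\tau\le\theta$ be stopping times and let $\delta>0$.
\begin{enumerate}
\item[(i)] $V$ is bounded, and $|V(\tau,\xi)-V(\tau,\xi')|\le C(\E^1|\xi-\xi'|^2)^{1/2}$.
\item[(ii)] The quantity $\E_\tau\big[\int_\tau^\theta f_s\,ds+V(\theta,X_\theta)\big]-V(\tau,\xi)$ is nonnegative for every control, and is at most $\delta$ for some control.
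\item[(iii)] If $\theta\le\tau+\delta$, then $|V(\tau,\xi)-\E_\tau V(\theta,\xi)|\le C\sqrt\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Gronwall's lemma, conditionally on $\cF^0_\tau$, gives (i). Pasting controls along a countable $\cF^0_\tau$-partition pastes their conditional costs. An essential infimum is a countable infimum, so almost surely $\delta$-optimal controls exist. By the flow property, such a control gives the upper bound in (ii). The lower bound follows by switching at $\theta$ to a nearly optimal control for $(\theta,X_\theta)$. Finally, (iii) follows from (i), (ii) and $\E_\tau|X_\theta-\xi|^2\le C\delta$.
\end{proof}

\section{Viscosity Solutions}

\subsection{Test Fields and the It\^o--Wentzell Formula}

Let $\mathcal S^2$ be the set of adapted fields $u(t,\mu)$ that are a.s.\ continuous on $[0,T]\times\cP_2$ and satisfy $\sup|u|\in L^2$. The test class $\mathscr S$ of \cite{CQB} consists of the $\phi\in\mathcal S^2$ with the following properties.
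\begin{itemize}
\item We have $d\phi(t,\mu)=\dd_t\phi\,dt+\dd_w\phi\,dW^0_t$, where both integrands are continuous in $\mu$ and their suprema over $\mu$ lie in $L^2(dt\otimes d\mathbb P)$.
\item The Lions derivatives $\partial_\mu\phi$, $\partial_x\partial_\mu\phi$, $\partial^2_\mu\phi$ and $\partial_\mu\dd_w\phi$ are bounded and continuous.
\item For some $\beta\in(0,1)$, these derivatives and $\dd_t\phi$ are $\beta$-H\"older in the space and measure variables, uniformly in $(\omega^0,t)$.
\end{itemize}
Define $\ell_t(x,\mu,a)=f_t+b_t\cdot\partial_\mu\phi+\frac12\tr(\sigma_t\sigma_t^\top\partial_x\partial_\mu\phi)$ and
\begin{align*}
\cR\phi(t,\mu)=\dd_t\phi&+\int\Big[\min_{a\in A}\ell_t(x,\mu,a)+\tr\Big(\tfrac12\sigma^0_t\sigma_t^{0\top}\partial_x\partial_\mu\phi+\sigma_t^{0\top}\partial_\mu\dd_w\phi\Big)(x)\Big]\mu(dx)\\
&+\frac12\iint\tr\big(\sigma^0_t(x)\sigma^0_t(x')^\top\partial_\mu^2\phi(x,x')\big)\,\mu(dx)\mu(dx').
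\end{align*}
The SHJB equation is
\begin{equation}\label{shjb}
-\cR u=0\ \text{ on }[0,T)\times\cP_2,\qquad u(T,\cdot)=\hat g.
\end{equation}

For $\phi\in\mathscr S$ and a solution of \eqref{state} started at $\tau$, the It\^o--Wentzell formula of dos Reis and Platonov \cite{dRP} gives, for stopping times $\theta\ge\tau$,
\begin{equation}\label{ito}
\E_\tau\Big[\phi(\theta,\rho_\theta)+\int_\tau^\theta f_s\,ds\Big]-\phi(\tau,\rho_\tau)=\E_\tau\int_\tau^\theta\big(\cR\phi(s,\rho_s)+\Gamma_s\big)\,ds,
\end{equation}
where $\Gamma_s=\E^1[\ell_s(X_s,\rho_s,\alpha_s)-\min_a\ell_s(X_s,\rho_s,a)]\ge0$.

\begin{lemma}\label{greedy}
For each $\phi\in\mathscr S$, $(\tau,\xi)$ and $\delta>0$, some control satisfies $\E_\tau\int_\tau^T\Gamma_s\,ds\le\delta$.
\end{lemma}

\begin{proof}
Let $\tau_k=\tau+kh$. For $s\in(\tau_k,\tau_{k+1}]$, let $\alpha_s$ be a measurable minimizer of $\ell_s(X_{\tau_k},\rho_{\tau_k},\cdot)$. Since $\ell$ is uniformly $\beta$-H\"older in $(x,\mu)$, we have $\Gamma_s\le C(\E^1|X_s-X_{\tau_k}|^2)^{\beta/2}$. Hence $\E_\tau\int_\tau^T\Gamma_s\,ds\le Ch^{\beta/2}$.
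\end{proof}

\subsection{Definition of Viscosity Solutions and the Main Theorem}\label{sec:def}

Given $L>0$ and $(t_0,\rho_0)$, take a $\mathcal G$-measurable $\xi_0$ with law $\rho_0$. Consider the processes
\begin{equation}\label{tube}
X_t=\xi_0+\int_{t_0}^tb'_r\,dr+\int_{t_0}^t\sigma'_r\,dW_r+\int_{t_0}^t\gamma_r\,dW^0_r,
\end{equation}
where $b'$ and $\sigma'$ range over the $(\mathcal G^{t_0}_s)$-progressive processes bounded by $L$. The \emph{test set} $\cP^\tau_L=\cP^\tau_L(t_0,\rho_0)$ is the closure in probability of the random measures $\sum_j\Law(X^j_\tau)1_{E_j}$. Here the $X^j$ have the form \eqref{tube}, and $(E_j)$ is a finite $\cF^0_\tau$-partition. The integrand $\gamma$ is called $\sigma^0$ in \cite{CQB}, where it is used in two ways.
\begin{itemize}
\item[(P)] It is a \emph{fixed progressive process} bounded by $L$, possibly depending on $(t_0,\rho_0)$. This is the stated definition, and the uniqueness proof there rests on it.
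\item[(F)] It is the \emph{coefficient} $\gamma_r=\sigma^0_r(X_r)$. The existence proof there needs this, because it takes controlled laws to lie in the test sets.
\end{itemize}
If $\sigma^0$ does not depend on $x$, in particular under ($\mathcal B$1), then (F) is a case of (P).

\begin{definition}\label{def1}
A field $u\in\mathcal S^2$ is a \emph{viscosity subsolution} if $u(T,\cdot)\le\hat g$ and the following holds for some $L$. Let $(t_0,\rho_0)$, stopping times $t_0\le\tau<\hat\tau$, $\brho\in\cP_L^\tau$, $E\in\cF^0_\tau$ and $\phi\in\mathscr S$ satisfy
\begin{equation}\label{touch}
(\phi-u)(\tau,\brho)=0=\essinf_{\tau\le\theta\le\hat\tau}\E_\tau\Big[\essinf_{\bmu\in\cP_L^\theta}(\phi-u)(\theta,\bmu)\Big]\quad\text{on }E.
\end{equation}
Then
\begin{equation}\label{visc}
\esslimsup_{(s,\bmu)\to(\tau^+,\brho),\ \bmu\in\cP^s_L}\E_\tau\big[1_{s<\hat\tau}\,\cR\phi(s,\bmu)\big]\ge0\quad\text{on }E.
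\end{equation}
For \emph{supersolutions}, reverse the terminal inequality and \eqref{visc}, and exchange inf and sup. A \emph{viscosity solution} is both a subsolution and a supersolution.
\end{definition}

This is the definition of \cite{CQB}, with two conventions. First, \cite{CQB} takes an $L^p$-closure before passing to conditional laws, and asserts in its Theorem A.8 that the result is compact, hence closed, in probability. We build closedness into the definition. Second, the neighbourhoods of $\brho$ in \eqref{visc} are not specified there. We use stopping times $s\in[\tau,\tau+\delta]$ and measures with $\E_\tau[\cW(\bmu,\brho)\wedge1]\le\delta$, and let $\delta\downarrow0$. The comparison proof does not depend on this second choice.

For state-dependent $\sigma^0$ we also use the following variant. It replaces the test sets by a moment penalization, a standard device (see for instance \cite{BEHZ}).

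\begin{definition}\label{def2}
In Definition \ref{def1}, replace $\cP^\tau_L$ by the set of all $\cF^0_\tau$-measurable $\bmu$ with $\E M(\bmu)<\infty$. Test subsolutions with $\phi+\kappa e^{-\lambda t}M$ and supersolutions with $\phi-\kappa e^{-\lambda t}M$, where $\phi\in\mathscr S$ and $\kappa,\lambda\ge0$. Here $\partial_\mu M(x)=\nabla(1+|x|^2)^2$ and $\partial^2_\mu M=0$.
\end{definition}

\begin{theorem}\label{main}
Under \textup{(A)}, the value function $v$ is well defined and belongs to $\mathcal S^2$. Moreover:
\begin{enumerate}
\item[(a)] Under \textup{(F)}, $v$ is a viscosity solution in the sense of Definition \ref{def1}.
\item[(b)] Under \textup{(P)}, with any $\gamma$, every subsolution in that sense is at most $v$, and every supersolution is at least $v$.
\item[(c)] $v$ is the unique viscosity solution in the sense of Definition \ref{def2}.
\end{enumerate}
In particular, if $\sigma^0$ does not depend on $x$ and $\gamma=\sigma^0$, then $v$ is the unique viscosity solution in the sense of Definition \ref{def1}.
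\end{theorem}

When $\sigma^0$ depends on $x$, part (a) can fail under (P), even under the hypotheses of \cite{CQB}; see Example \ref{ex}. In that case we do not know whether (b) holds under (F).

\subsection{Barriers and Conditional Law Invariance}

Call $\phi\in\mathscr S$ a \emph{lower $\kappa$-barrier} on $[t_0,T]$ if, almost surely,
\[
\cR\phi\ge-\kappa M\ \text{ on }[t_0,T]\times\cP_2,\qquad\phi(T,\cdot)\le\hat g+\kappa M.
\]
Call it an \emph{upper $\kappa$-barrier} if instead $\cR\phi\le\kappa M$ and $\phi(T,\cdot)\ge\hat g-\kappa M$. Write $\rho^\ep=\rho*\mathcal N(0,\ep I)$. The next result is proved in Appendices \ref{app:lower} and \ref{app:feedback}, independently of the rest of this section.

\begin{proposition}\label{key}
Let $t_0<T$ and let $\rho_0$ have finite support. For each $\ep\in(0,1)$ there are a lower $\ep$-barrier $\underline\phi_\ep$ and an upper $\ep$-barrier $\overline\phi_\ep$ on $[t_0,T]$ such that
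\[
\E\big[\overline\phi_\ep(t_0,\rho_0^\ep)-\underline\phi_\ep(t_0,\rho_0)\big]\le C\ep^{1/4},
\]
with $C$ independent of $\ep$.
\end{proposition}

\begin{lemma}\label{law}
There is a bounded $v\in\mathcal S^2$ such that $V(\tau,\xi)=v(\tau,\Law(\xi))$ for all $t_0$, $\tau$ and $\xi$. In Proposition \ref{key}, both $\underline\phi_\ep(t_0,\rho_0)$ and $\overline\phi_\ep(t_0,\rho_0^\ep)$ tend to $v(t_0,\rho_0)$ in $L^1$ as $\ep\to0$.
\end{lemma}

\begin{proof}
Let $t\in[t_0,T)$, and let $\xi$ be a $\mathcal G^{t_0}_t$-measurable simple function of $\omega^1$, with law $\rho$. The level sets of $\xi$ are atomless, so there is a $\mathcal G^{t_0}_t$-measurable standard normal vector $Z(\omega^1)$ independent of $\xi$. Take the barriers for $(t,\rho)$. Along \eqref{state} we have $\E_tM(\rho_s)\le CM(\rho_t)$. Thus \eqref{ito}, Lemma \ref{dpp}(i) and Lemma \ref{greedy} give
\[
\underline\phi_\ep(t,\rho)-C\ep\le V(t,\xi)\le V(t,\xi+\sqrt\ep Z)+C\sqrt\ep\le\overline\phi_\ep(t,\rho^\ep)+C'\sqrt\ep.
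\]
The expected difference of the two ends tends to $0$, so both converge to $V(t,\xi)$ in $L^1$. Hence $V(t,\xi)$ depends only on $(t,\rho)$; call it $v(t,\rho)$, and put $v(T,\cdot)=\hat g$. By Lemma \ref{dpp}(i), $v(t,\cdot)$ extends to a $C$-Lipschitz function on $\cP_2$. The same estimate gives $V(t,\xi)=v(t,\Law(\xi))$ for finite $\cF^0_t$-pastings of such $\xi$, and then for all $\xi$ by density.

Fix $\mu$, and let $[t]_j$ be the first point of the grid $2^{-j}T\mathbb Z$ at or after $t$. The processes $t\mapsto\E_tv([t]_j,\mu)$ are continuous between grid points, since the filtration is Brownian. By Lemma \ref{dpp}(iii), their jumps are $O(2^{-j/2})$ and they converge uniformly to a version of $v(\cdot,\mu)$. This version is therefore continuous. Doing this for a countable dense set of $\mu$ gives $v\in\mathcal S^2$.

The identity $V(\tau,\xi)=v(\tau,\Law(\xi))$ holds for finitely valued $\tau$, by working on each event $\{\tau=t\}$. Approximation from above and Lemma \ref{dpp}(iii) give the general case.
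\end{proof}

\subsection{Existence}

\begin{proof}[Proof of Theorem \ref{main}(a)]
Take $L=K$. Let $\phi$ satisfy \eqref{touch}, or its supersolution version, with $u=v$. Fix $h\in(0,1)$. By the definition of $\cP_L^\tau$, there are a countable $\cF^0_\tau$-partition $(E_j)$ and processes $X^j$ of the form \eqref{tube} such that, on $E_j$,
\[
\cW(\Law(X^j_\tau),\brho)\le h,\qquad\big|(\phi-v)(\tau,\Law(X^j_\tau))-(\phi-v)(\tau,\brho)\big|\le h^2.
\]
Continue each $X^j$ after $\tau$ by \eqref{state}. Under (F) it keeps the form \eqref{tube}. Hence $\rho_s=\sum_j\Law(X^j_s)1_{E_j}$ belongs to $\cP_L^s$ for every stopping time $s\ge\tau$. Let $\theta=(\tau+h)\wedge\hat\tau$. Applying \eqref{ito} on each $E_j$ gives
\begin{align*}
\E_\tau\int_\tau^\theta\big(\cR\phi(s,\rho_s)+\Gamma_s\big)ds={}&\E_\tau(\phi-v)(\theta,\rho_\theta)-(\phi-v)(\tau,\rho_\tau)\\
&+\E_\tau\Big[\int_\tau^\theta f_s\,ds+v(\theta,\rho_\theta)\Big]-v(\tau,\rho_\tau).
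\end{align*}
By Lemma \ref{law}, the second line is the quantity in Lemma \ref{dpp}(ii).

In the subsolution case the right side is at least $-h^2$ on $E$. The controls of Lemma \ref{greedy} with $\delta=h^2$ then give
\[
\frac1h\int_0^h\E_\tau\big[1_{\tau+r<\hat\tau}\,\cR\phi(\tau+r,\rho_{\tau+r})\big]\,dr\ge-2h\quad\text{on }E.
\]
In the supersolution case, the controls of Lemma \ref{dpp}(ii) with $\delta=h^2$ make the same average at most $2h$, because $\Gamma\ge0$. In both cases $\E_\tau\cW(\rho_{(\tau+r)\wedge T},\brho)\le C\sqrt h$ for $r\le h$. Letting $h\to0$ proves the two viscosity inequalities.
\end{proof}

\subsection{Uniqueness}

\begin{lemma}[Comparison with barriers]\label{comp}
Assume \textup{(P)}, and let $t_0<T$, $\kappa>0$ and $M(\rho_0)<\infty$. If $u$ is a viscosity subsolution and $\phi$ is an upper $\kappa$-barrier on $[t_0,T]$, then
\[
u(t_0,\rho_0)\le\phi(t_0,\rho_0)+C\kappa M(\rho_0),
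\]
where $C$ depends only on $L$ and $T$. The symmetric statement holds for supersolutions and lower barriers.
\end{lemma}

\begin{proof}
Take $R$ from Lemma \ref{compact} and set $\psi=\phi+\kappa\,\E_t[R_T+\int_t^T(R_s+1)\,ds]$. By martingale representation, $\psi\in\mathscr S$. The added term does not depend on $\mu$, so on the test sets we have $\cR\psi\le-\kappa$ and $\psi(T,\cdot)\ge\hat g$. Let $S$ be the process that Lemma \ref{compact} associates with $u-\psi$. Then $\sup|S|\in L^2$, $S_T\le0$ and $S_{t_0}=(u-\psi)(t_0,\rho_0)$. It suffices to show that $S_{t_0}\le0$.

Let $\tau^*\ge t_0$ be the first time at which $S$ meets its Snell envelope. Since $S$ is continuous,
\[
\E_{t_0}S_{\tau^*}\ge S_{t_0},\qquad S_{\tau^*}\ge\E_{\tau^*}S_\theta\quad\text{for all stopping times }\theta\ge\tau^*.
\]
Suppose that $\mathbb P(S_{t_0}>0)>0$. Then $E=\{\tau^*<t_1\}$ has positive probability for some $t_1\in(t_0,T)$. Put $\tau=\tau^*\wedge t_1$ and $\hat\tau=T$, and let $\brho\in\cP_L^\tau$ attain $S_\tau$. The field $\psi+\E_t[S_{\tau^*}]$ lies in $\mathscr S$ and satisfies \eqref{touch}. Adding a martingale that does not depend on $\mu$ leaves $\cR\psi$ unchanged. So the left side of \eqref{visc} is at most $-\kappa$, a contradiction. The other statement follows by reversing signs.
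\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
Let $t_0<T$ and let $\rho_0$ have finite support. By Lemma \ref{comp}, a subsolution satisfies $u(t_0,\rho_0^\ep)\le\overline\phi_\ep(t_0,\rho_0^\ep)+C\ep$, and a supersolution satisfies $u(t_0,\rho_0)\ge\underline\phi_\ep(t_0,\rho_0)-C\ep$. Let $\ep\to0$ and use Lemma \ref{law}. Continuity extends the resulting inequalities to all $(t_0,\rho_0)$.
\end{proof}

\subsection{State-Dependent Common Noise}

\begin{proof}[Proof of Theorem \ref{main}(c)]
For existence, write $\brho=\Law(\xi)$ with $\xi\in L^4(\cF^0_\tau\vee\mathcal G)$. Controlled laws started from $\xi$ keep $\E M$ finite. Formula \eqref{ito} extends to the new test fields by the ordinary It\^o formula for $(1+|X_s|^2)^2$. In Lemma \ref{greedy}, the H\"older constant of $\ell$ gains a factor of cubic growth in $x$, so H\"older's inequality gives the bound $CM(\brho)h^{\beta/2}$. The proof of (a) now applies with the single initial value $\xi$, and with $-2h$ replaced by $-2hM(\brho)$.

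For uniqueness, let $u$ be a subsolution and $\phi$ an upper $\kappa$-barrier. Put $\psi=\phi+2\kappa e^{\lambda(T-t)}M$. The coefficients are bounded, so for large $\lambda$
\[
\cR\psi\le\kappa M+2\kappa e^{\lambda(T-t)}(C-\lambda)M\le-\kappa,\qquad\psi(T,\cdot)\ge\hat g.
\]
Let $S_t=\sup_\mu(u-\psi)(t,\mu)$. This supremum may be restricted to the compact set $\{M\le1+\kappa^{-1}\sup|u-\phi|\}$, on which $u-\psi$ is upper semicontinuous in $\mu$ and equicontinuous in $t$. Hence $S$ is continuous, $\sup|S|\in L^2$, and $S_\tau$ is attained by a measurable $\brho$ with $\E M(\brho)<\infty$. The second paragraph of the proof of Lemma \ref{comp} gives $S_{t_0}\le0$. Supersolutions are symmetric, and we conclude as in (b).
\end{proof}

\begin{example}\label{ex}
In dimension one, take $b=f=g=0$, $\sigma=1$ and $\sigma^0(x)=2+\tanh x$. The hypotheses of \cite[Theorem 3.4]{CQB} hold, with ($\mathcal B$2), and $v=0$. We show that $v$ is not a subsolution under (P), for any $L$ and any continuous $\gamma$.

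Start from $(0,\delta_0)$. Put $\bar\gamma=\E^1\gamma$ and $z(t,\mu)=\int x\,d\mu-\int_0^t\bar\gamma\,dW^0$. On the test sets $|z|\le Lt$, and $z=\pm Lt$ along the laws $\mu^\pm_t$ given by $b'=\pm L$, $\sigma'=0$. At $\tau=T/2$ we have $\int\sigma^0d\mu^+_\tau>\int\sigma^0d\mu^-_\tau$. So for one choice of sign, $|\int\sigma^0d\mu^\pm_\tau-\bar\gamma_\tau|\ge\delta>0$ on an event $E\in\cF^0_\tau$ of positive probability. Take $\chi\in C_b^\infty(\R)$ with $\chi(r)=(1-e^{-\lambda r})/\lambda$ for $r\ge0$. Then $\phi=\chi(Lt\mp z)\in\mathscr S$ satisfies \eqref{touch} at $(\tau,\mu^\pm_\tau)$, and
\[
\cR\phi=L\chi'+\tfrac12\chi''\Big(\int\sigma^0d\mu-\bar\gamma_t\Big)^2.
\]
On $E$ the limit in \eqref{visc} is at most $L-\lambda\delta^2/2$, which is negative for large $\lambda$.
\end{example}

\appendix
\section{Appendix}

\subsection{Pathwise Compactness of the Test Sets}

For $t_0<T$, the set $\cP^T_L$ is not compact in probability, contrary to \cite[Theorem A.8]{CQB}. To see this, paste two different constant drifts along a sequence of independent events of probability $1/2$. Compactness for each fixed $\omega^0$ does hold, and it is enough.

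\begin{lemma}\label{compact}
Assume \textup{(P)} and $M(\rho_0)<\infty$. There is a continuous increasing adapted process $R$, with $R_T\in L^2$ and $\E_{t_0}R_T\le CM(\rho_0)$, such that $M\le R_\tau$ on $\cP^\tau_L$. For each $w\in\mathcal S^2$ there is a continuous adapted process $S$ such that
\[
S_\tau=\esssup_{\bmu\in\cP_L^\tau}w(\tau,\bmu)
\]
for every stopping time $\tau\ge t_0$, and this essential supremum is attained.
\end{lemma}

\begin{proof}
Let $N_t=\int_{t_0}^{t\vee t_0}\gamma\,dW^0$. Conditionally on $W^0$, the process $W$ is still a Brownian motion. Hence each flow $\rho_t=\Law(X_t)$ from \eqref{tube} satisfies, almost surely,
\[
M(\rho_t)\le R_t:=C\Big(M(\rho_0)+\E^1\sup_{s\le t}|N_s|^4\Big),\qquad\cW^2(\rho_s,\rho_t)\le C|t-s|+2\E^1|N_t-N_s|^2.
\]
The right sides do not depend on $(b',\sigma')$. The stated bounds on $R$ follow from the Burkholder--Davis--Gundy inequality.

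The space $L^0(\cF^0_T;C([t_0,T];\cP_2))$ is separable, so some sequence $(\rho^j)$ of these flows is dense among them. Let $\mathcal K_t(\omega^0)$ be the closure of $\{\rho^j_t(\omega^0):j\ge1\}$. It is compact by the first bound. Every element of $\cP^\tau_L$ lies a.s.\ in $\mathcal K_\tau$. Conversely, an $\cF^0_\tau$-measurable selection of $\mathcal K_\tau$ is approximated by the first $\rho^j_\tau$ within distance $\delta$ of it, so it belongs to $\cP^\tau_L$.

Put $S_t=\sup_jw(t,\rho^j_t)$. The paths $\rho^j$ are a.s.\ equicontinuous and stay in one compact set, so $S$ is continuous. A measurable maximizer of $w(\tau,\cdot)$ over $\mathcal K_\tau$ attains $S_\tau$.
\end{proof}

\subsection{A Lower Barrier from the $n$-Particle Problem}\label{app:lower}

Fix $t_0<T$ and $\rho_0$ with $M(\rho_0)<\infty$. Take variables $\xi^i$ with law $\rho_0$ and copies $W^i$ of $W$, all independent of each other and of $W^0$. Consider the system
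\[
dY^i_s=b_s(Y^i_s,\mu_{\mathbf Y_s},\alpha^i_s)\,ds+\sigma_s(Y^i_s,\alpha^i_s)\,dW^i_s+\sigma^0_s(Y^i_s)\,dW^0_s,\qquad Y^i_{t_0}=\xi^i,\quad i\le n.
\]
The controls are predictable for the filtration $(\mathcal H_t)$ generated by all these variables and noises. Define the number
\[
v_n=\inf_{\alpha^1,\dots,\alpha^n}\frac1n\sum_{i=1}^n\E\Big[\int_{t_0}^Tf_s(Y^i_s,\mu_{\mathbf Y_s},\alpha^i_s)\,ds+g(Y^i_T,\mu_{\mathbf Y_T})\Big].
\]
For the norm $|\bx|_n=(\frac1n\sum_i|x_i|^2)^{1/2}$, the coefficients and costs of this problem are Lipschitz uniformly in $n$.

\begin{lemma}\label{lower}
Let $\kappa>0$. For all large $n$ there is a lower $\kappa$-barrier $\phi$ on $[t_0,T]$ with $\E\phi(t_0,\rho_0)\ge v_n-\kappa$.
\end{lemma}

\begin{proof}
We choose the following, in this order: $n$; a radius $\eta$; approximations of $(b,\sigma,f,g)$; an approximation of $\sigma^0$; a radius $\eta'$. The constant $C$ depends on none of them.

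\textbf{Step 1} (Markovian coefficients). Let $y_t=(\int_0^ts^k\,dW^0_s)_{0\le k\le N}$. Polynomials are dense in $L^2(0,t)$, so as $N\to\infty$ the variables $(t,y_t)$ generate the predictable $\sigma$-algebra, and $y_T$ generates $\cF^0_T$, up to null sets. Regard each coefficient of the particle problem as a random bounded continuous function of $(\bx,\ba)\in\R^{nd}\times A^n$. Such functions form a separable space for the norm $\sup|\cdot|/(1+|\bx|_n)$.

Approximate each coefficient in this norm by a simple function that takes finitely many of its values. Then approximate the indicators by a Lipschitz partition of unity in $(t,y_t)$. For $g$ the weights depend only on $y_T$, and for $\sigma^0$ only on $t$. The new coefficients are convex combinations of values of the old ones, so they keep the same bounds and Lipschitz constants in $\bx$. Let $r_t$, $r^g$ and $r^0_t$ be the errors in this norm for $(b,\sigma,f)$, $g$ and $\sigma^0$. They are bounded, and as small in $L^4$ as we wish.

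With the new coefficients, $\zeta=(t,y,\bx)$ is the state of a Markovian control problem with bounded Lipschitz data, which we extend to all $t\in\R$. Let $\mathscr L^{\ba}$ be its generator, including $\partial_t$, and let $F$ be its running cost.

\textbf{Step 2} (Shaking). Add a second control $e=(e^t,e^y,e^x)$ with $|(e^t,e^y)|\le\eta'$ and $|e^x|_n\le\eta$, and evaluate the dynamics and the running cost at $\zeta+e$. Let $U(\zeta)$, for $t\le T$, be the value of this problem. By Gronwall's lemma, $U$ is $C$-Lipschitz in $\bx$ for $|\cdot|_n$. It is also Lipschitz in $y$ and $\frac12$-H\"older in $t$, with constants independent of $\eta'$ and of the approximation of $\sigma^0$, because the latter does not involve $y$. Using a nearly optimal control for $U$ in the original particle system, we get from Gronwall's lemma
\begin{equation}\label{init}
\E\,U(t_0,y_{t_0},\xi^1,\dots,\xi^n)\ge v_n-C\eta
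\end{equation}
once the errors and $\eta'$ are small enough.

Let $(\zeta_s)$ be the unshaken process started at $\zeta$ with a constant control $\ba$. For constant $e$ with $e^t\ge0$, the process $\zeta_s-e$ is a shaken trajectory. The dynamic programming inequality for diffusions with bounded Lipschitz data \cite[Chapter 3]{Kr80} therefore gives
\[
U(\zeta-e)\le\E\Big[\int_0^hF(\zeta_s,\ba)\,ds+U(\zeta_h-e)\Big],\qquad0<h<T-t.
\]
Let $\Phi(\zeta)$ be the average of $U(\zeta-e)$ over such $e$, against a product of smooth densities in $(e^t,e^y)$ and in $e^x$. For $0\le t\le T$ it has bounded derivatives of all orders, and $|\Phi-U|\le C\eta$ when $\eta'$ is small. Averaging the inequality, dividing by $h$ and letting $h\to0$, we obtain
\begin{equation}\label{sub}
\mathscr L^{\ba}\Phi+F(\cdot,\ba)\ge0\quad\text{for all }\ba\in A^n.
\end{equation}
Moreover $\sum_i|D_{x_i}\Phi|\le C$, and $D^2_{\bx}\Phi$ is bounded in terms of $(n,\eta)$. The derivative $D_yD_{\bx}\Phi$ is bounded independently of $\eta'$ and of the approximation of $\sigma^0$.

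\textbf{Step 3} (Averaging). Put $\phi_0(t,\mu)=\int\Phi(t,y_t,\bx)\,\mu^{\otimes n}(d\bx)$. Then $\phi_0\in\mathscr S$, and
\[
\partial_\mu\phi_0(t,\mu)(x)=\sum_i\int D_{x_i}\Phi\big|_{x_i=x}\,d\mu^{\otimes(n-1)}.
\]
Fix $(\omega^0,t,\mu)$, and let $a(x)$ be a measurable minimizer of $\ell_t(x,\mu,\cdot)$ for $\phi_0$. Take $\ba=(a(x_1),\dots,a(x_n))$ in \eqref{sub} and integrate against $\mu^{\otimes n}$. Restore the original coefficients, and then replace $\mu_{\bx}$ by $\mu$ in $b$ and $f$.

The result is exactly $\cR\phi_0(t,\mu)$. Indeed, the terms with $\partial_t$ and $D^2_y$ give $\dd_t\phi_0$, and those with $D_yD_{x_i}$ give $\partial_\mu\dd_w\phi_0$. Those with $D_{x_i}D_{x_j}$ give $\partial_x\partial_\mu\phi_0$ for $i=j$ and $\partial^2_\mu\phi_0$ for $i\ne j$. We estimate the two replacements by Step 2 and \eqref{sample}, and argue in the same way at time $T$. This gives
\[
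\cR\phi_0\ge-C\varpi_nM-q_tM^{1/2},\qquad\phi_0(T,\cdot)\le\hat g+C(\varpi_n+\eta)M+q^gM^{1/2}.
\]
Here $q^g=Cr^g$ and $q_t=C_1r_t+C_2r_t^0$, where $C_1$ is fixed before $r$ is chosen and $C_2$ before $r^0$. So $q$ and $q^g$ can be made arbitrarily small in $L^2$. Since $qM^{1/2}\le\frac\kappa2M+\frac{q^2}{2\kappa}$, the field
\[
\phi=\phi_0-\frac1{2\kappa}\E_t\Big[(q^g)^2+\int_t^Tq_s^2\,ds\Big]
\]
is a lower $\kappa$-barrier as soon as $C(\varpi_n+\eta)\le\kappa/2$. By \eqref{init}, it has the required initial value when $\eta$, $q$ and $q^g$ are small.
\end{proof}

\subsection{A Lipschitz Feedback and the Upper Barrier}\label{app:feedback}

A \emph{feedback} consists of $(\cF^0_t)$-predictable actions $\alpha^i_t\in A$ and weights $p^i_t(x)>0$, for $i\le n$, with $\sum_ip^i=1$ and $\nabla_x\log p^i$ uniformly bounded. It defines the uncontrolled data
\[
\bar b=\sum_ip^i\,b(\cdot,\alpha^i),\qquad\bar f=\sum_ip^if(\cdot,\alpha^i),\qquad\bar\sigma=\big(\sqrt{p^1}\,\sigma(\cdot,\alpha^1),\dots,\sqrt{p^n}\,\sigma(\cdot,\alpha^n)\big),
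\]
where $\bar\sigma$ acts on a new independent Brownian motion $B$. These data satisfy (A), with a constant depending only on $K$ and the bound on $\nabla\log p^i$. The \emph{cost} of the feedback is the expected cost of the McKean--Vlasov equation with data $(\bar b,\bar\sigma,\sigma^0,\bar f,g)$.

\begin{lemma}\label{feedback}
Let $\rho_0$ have finite support, let $v_n$ be its particle value, and let $\ep\in(0,1)$. For all large $n$ there is a feedback whose cost from $(t_0,\rho_0^\ep)$ is at most $v_n+C\ep^{1/4}$, with $C$ independent of $\ep$ and $n$.
\end{lemma}

\begin{proof}
Take $\ep$-optimal controls $\alpha^i$ for $v_n$, with states $Y^i$. Let $t_k=t_0+kh$, where $h=(T-t_0)/n\le\ep$. Let $0<\eta\le\sqrt\ep$, and let $b^\eta,\sigma^\eta,\sigma^{0,\eta}$ be mollifications in $x$ at radius $\eta$. Append $d$ independent components to each $W^i$, and include them in $(\mathcal H_t)$. Correspondingly, append the block $\eta I$ to $\sigma^\eta$ and a zero block to $\sigma$. Constants are independent of $n$, and they depend on $\ep$ or $\eta$ only when a subscript says so.

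\textbf{Step 1} (Entropic reassignment). Let $c(z)=(\sqrt{1+\ep|z|^2}-1)/\ep$. Its derivatives of all positive orders are bounded, and
\[
|\nabla c|\le|z|,\qquad0\le D^2c\le I,\qquad|z|^2\le2c+\ep|z|^4,\qquad\int e^{-c/(2\ep)}\,dz\le C.
\]
For points $y^i$ and probability densities $\nu^i$ with finite second moments, set
\[
\mathcal E=\frac1n\sum_i\int\big[c(x-y^i)+\ep\log\nu^i(x)\big]\,\nu^i(x)\,dx.
\]
The relative entropy of $\nu^i$ with respect to the normalized density $e^{-c(\cdot-y^i)/(2\ep)}$ is nonnegative. Therefore
\begin{equation}\label{gibbs}
\frac1n\sum_i\int c(x-y^i)\,\nu^i(x)\,dx\le2\mathcal E+C\ep.
\end{equation}

Now fix the mixture $\mu=\frac1n\sum_i\nu^i$. The function
\[
\lambda\mapsto\int\log\sum_je^{\lambda_j-c(x-y^j)/\ep}\,\mu(dx)
\]
is strictly convex and coercive on $\{\sum_j\lambda_j=0\}$. Its minimizer is unique, hence measurable in $(\mu,y^1,\dots,y^n)$. At the minimizer, the weights
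\begin{equation}\label{weights}
p^i(x)=\frac{e^{\lambda_i-c(x-y^i)/\ep}}{\sum_je^{\lambda_j-c(x-y^j)/\ep}}
\end{equation}
satisfy $\int p^i\,d\mu=1/n$. They also satisfy $|D^lp^i|\le C_{\ep,l}\,p^i$ for every $l$.

\emph{Reassignment} replaces $\nu^i$ by $np^i\mu$. It preserves $\mu$ and does not increase $\mathcal E$. To see this, write $\nu^i=nq^i\mu$. The expression $c(x-y^i)+\ep\log p^i(x)$ is a function of $x$ plus a function of $i$, so it has the same integral for both decompositions. Thus $\mathcal E$ decreases by $\ep\int\sum_iq^i\log(q^i/p^i)\,d\mu\ge0$.

\textbf{Step 2} (Following the particles). We construct $(\mathcal H_t)$-adapted densities $\mu^i_t$, with mixture $\mu_t$, starting from $\mathcal N(\xi^i,\ep I)$. At each $t_k<T$, reassign them using $y^i=Y^i_{t_k}$. For $t\in(t_k,t_{k+1}]$, let $p^i_t$ be the weights \eqref{weights}, and let $\mu^i_t$ be the image of $\mu^i_{t_k}$ under the flow $\Psi^i_t$ of
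\[
dX=b^\eta_t(X,\mu_{t_k},\alpha^i_t)\,dt+\sigma^\eta_t(X,\alpha^i_t)\,dW^i+\sigma^{0,\eta}_t(X)\,dW^0.
\]
An SDE whose predictable coefficients are bounded together with all their $x$-derivatives generates a flow of diffeomorphisms \cite[Section 4.6]{Ku}. Hence
\[
\log\mu^i_t(\Psi^i_t(x))=\log\mu^i_{t_k}(x)-\log\det D\Psi^i_t(x).
\]
By It\^o's formula, $\log\det D\Psi^i_t(x)$ is a martingale plus the time integral of $\dv b^\eta-\frac12\sum_l\tr((D\varsigma_l)^2)$ along the trajectory. Here $\varsigma_l$ runs over the columns of $\sigma^\eta$ and $\sigma^{0,\eta}$. This integrand involves only first derivatives, so it is bounded independently of $\eta$. Thus the expected entropy term of $\mathcal E$ grows by at most $C\ep h$ during one step.

Realize the construction by a process $X$ and labels $I_k$, using extra independent randomness. Draw $I_k=i$ with probability $p^i(X_{t_k})$, and let $X$ follow $\Psi^{I_k}$ until $t_{k+1}$. Given $\mathcal H_T$, the label $I_k$ is uniform, $X_t$ has law $\mu_t$, and $Y_t^{I_k}$ has law $\mu_{\mathbf Y_t}$. The coefficients are bounded, so $X_t$ and $Y^{I_k}_t$ have fourth moments bounded by $C$.

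Let $\delta_k=\E|X_{t_k}-Y^{I_k}_{t_k}|^2$, and let $\mathcal E_k$ be the expectation of $\mathcal E$ after reassignment at $t_k$. By \eqref{gibbs} and $|z|^2\le2c+\ep|z|^4$, we have $\delta_k\le4\mathcal E_k+C\ep$. For $t\in[t_k,t_{k+1}]$,
\begin{equation}\label{close}
\E|X_t-Y^{I_k}_t|^2+\E|X_{t_k}-Y^{I_k}_t|^2+\E\,\cW^2(\mu_{t_k},\mu_{\mathbf Y_t})\le C(\delta_k+h).
\end{equation}
On this interval $X$ and $Y^{I_k}$ have the same noises and the same control. It\^o's formula for $c(X_t-Y_t^{I_k})$, the entropy bound and Step 1 give
\[
\mathcal E_{k+1}\le\mathcal E_k+Ch(\delta_k+h+\eta^2)+C\ep h\le(1+C'h)\,\mathcal E_k+C''\ep h.
\]
The Gaussian initial densities give $\mathcal E_0\le C\ep(1+|\log\ep|)\le C\sqrt\ep$. Hence $\delta_k\le C\sqrt\ep$ for all $k$.

\textbf{Step 3} (Passing to the feedback equation). Let $\mathscr L^i_t$ be the generator of $\Psi^i$, and put $\bar{\mathscr L}=\sum_ip^i\mathscr L^i$. Let $X'$ start with law $\rho_0^\ep$, independently of $\mathcal H_T$, and solve the feedback equation with the mollified coefficients and with measure argument $\mu_{t_k}$ on $(t_k,t_{k+1}]$. Its generator is $\bar{\mathscr L}$. Let $\mu'_t$ be its law given $\mathcal H_T$. By It\^o's formula, $w=\mu-\mu'$ satisfies
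\[
dw=(\bar{\mathscr L}^*w+r)\,dt-\dv(\sigma^{0,\eta}w)\,dW^0-\frac1n\sum_i\dv\big(\sigma^\eta(\cdot,\alpha^i)\mu^i\big)\,dW^i,
\]
where $r_t(\varphi)=\E[(\mathscr L^{I_k}_t-\bar{\mathscr L}_t)\varphi(X_t)\,|\,\mathcal H_T]$. This conditional expectation vanishes if $X_t$ is replaced by $X_{t_k}$. Therefore
\[
|r_t(\varphi)|\le C_\ep\|\varphi\|_{C^3}\,\E\big[|X_t-X_{t_k}|\,\big|\,\mathcal H_T\big].
\]

Fix an even integer $j>d/2+3$. Let $\Lambda=(1-\Delta)^{-j/2}$, and let $\|w\|=\|\Lambda w\|_{L^2}$ be the norm of $H^{-j}$. By Sobolev embedding, the equation holds in $H^{-j}$ and $\E\|r_t\|^2\le C_\ep h$. The squared norms of the $dW^i$-coefficients sum to at most $C/n$. Also $\E\|w_{t_0}\|^2\le C/n$, since $w_{t_0}$ is an average of independent centred terms.

Put $\psi=\Lambda w$. If $a$ is bounded with bounded derivatives, Leibniz' rule shows that $\Lambda(aw)-a\psi$ is bounded in $H^1$ by a constant times $\|\psi\|_{L^2}$. Apply this to the coefficients and integrate by parts. The leading terms in $\sigma^{0,\eta}$ cancel, and $\sigma^\eta\sigma^{\eta\top}\ge\eta^2I$. So
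\[
2\langle\bar{\mathscr L}^*w,w\rangle+\|\dv(\sigma^{0,\eta}w)\|^2\le-\eta^2\|\nabla\psi\|^2_{L^2}+C_{\ep,\eta}\|\psi\|_{L^2}\|\psi\|_{H^1}\le C'_{\ep,\eta}\|w\|^2.
\]
It\^o's formula for $\|w\|^2$ and Gronwall's lemma give $\sup_t\E\|w_t\|^2\le C_{\ep,\eta}/n$.

On each compact set $\{M\le R\}$, the metrics $\|\cdot\|$ and $\cW$ are uniformly equivalent. Moreover $\E[M(\mu_t)+M(\mu'_t)]\le C$, which also bounds $\E\,\cW^4(\mu_t,\mu'_t)$. It follows that $\sup_t\E\,\cW^2(\mu_t,\mu'_t)\to0$ as $n\to\infty$.

\textbf{Step 4} (The cost). Let $\bar X$ solve the McKean--Vlasov equation with coefficients $(\bar b,\bar\sigma,\sigma^0)$, with the same initial value and noises as $X'$. Its measure argument is its own law $\bar\rho_t$ given $\mathcal H_T$. These coefficients are $C_\ep$-Lipschitz and lie within $C\eta$ of their mollified versions. Gronwall's lemma for $\bar X-X'$ and Step 3 give
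\[
\limsup_{n\to\infty}\,\sup_t\E\,\cW^2(\bar\rho_t,\mu_t)\le C_\ep\eta^2.
\]
In the expected cost of $\bar X$, replace $\bar\rho_t$ by $\mu_{t_k}$ on $(t_k,t_{k+1}]$, and $\bar\rho_T$ by $\mu_T$ in the terminal term. The error is at most $C_\ep\eta+o(1)$, and the result is
\[
\E\Big[\sum_k\int_{t_k}^{t_{k+1}}f_t(X_{t_k},\mu_{t_k},\alpha^{I_k}_t)\,dt+g(X_T,\mu_T)\Big].
\]
By \eqref{close} and $\delta_k\le C\sqrt\ep$, this is within $C\ep^{1/4}$ of the particle cost. Choosing $\eta$ small and then $n$ large, we find that the expected cost of $\bar X$ is at most $v_n+C\ep^{1/4}$.

The processes $(p^i,\alpha^i)$ still depend on $(\xi^l,W^l)_{l\le n}$. These variables are independent of $W^0$, $B$ and $\bar X_{t_0}$, and they enter the equation for $\bar X$ only through its coefficients. By Fubini's theorem, we can freeze them at a value for which the conditional cost does not exceed its mean. This gives the required feedback.
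\end{proof}

\begin{proof}[Proof of Proposition \ref{key}]
Take $n$ large enough for Lemma \ref{lower} with $\kappa=\ep$ and for Lemma \ref{feedback}. We obtain a lower $\ep$-barrier with $\E\underline\phi_\ep(t_0,\rho_0)\ge v_n-\ep$, and a feedback with cost $J\le v_n+C\ep^{1/4}$ from $(t_0,\rho_0^\ep)$.

Consider the uncontrolled data $(\bar b,\bar\sigma,\sigma^0,-\bar f,-g)$ with initial law $\rho_0^\ep$. Their $n'$-particle value tends to $-J$ as $n'\to\infty$. Indeed, couple the particles with conditionally independent copies of the McKean--Vlasov solution, as in \cite{Sz}. Then Gronwall's lemma and \eqref{sample} bound the mean square distance by $C_\ep\varpi_{n'}^2$.

Lemma \ref{lower} therefore gives a lower $\ep$-barrier $\psi$ for these data with $\E\psi(t_0,\rho_0^\ep)\ge-J-2\ep$. Their equation is linear, so $\overline\phi_\ep=-\psi$ is an upper $\ep$-barrier for $(\bar b,\bar\sigma,\sigma^0,\bar f,g)$. Since
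\[
\min_a\ell_t(x,\mu,a)\le\sum_ip^i_t(x)\,\ell_t(x,\mu,\alpha^i_t),
\]
it is also an upper $\ep$-barrier for the original data. Finally,
\[
\E\overline\phi_\ep(t_0,\rho_0^\ep)\le J+2\ep\le\E\underline\phi_\ep(t_0,\rho_0)+C\ep^{1/4}.\qedhere
\]
\end{proof}

\end{document}
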